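# Minimax Spectral Change Point Estimation for High Dimensional Time Series by Randomized Sparse Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural break in a multivariate time series may involve only a few series and a narrow band of frequencies. We study such breaks in the piecewise stationary Gaussian linear model of Zhang and Chan (2023). We determine, up to constants, the shortest spacing at which the breaks can be counted and the smallest error with which they can be located. Both limits are attained by one procedure, which compares the energies of filtered random sparse projections of the data. It needs no eigengap, initial vector or prior knowledge of the spacing. Under the assumptions of Zhang and Chan it runs in polynomial time. For a bounded number of breaks of fixed relative size in a sample of length $N$, it replaces their error bound of order $N^{1/3}$ by a constant, and their spacing requirement of order $N^{4/5}$ by a logarithm.

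**Key words:** frequency-specific projection, minimax rate, piecewise stationary, sparsity, spectral density matrix.

## 1. Introduction

A long recording of many time series is rarely stationary throughout, and it is often modelled as stationary between unknown breaks. A break may alter the mean (Fryzlewicz, 2014; Wang and Samworth, 2018), the covariance (Wang et al., 2021) or the serial dependence. This paper concerns breaks in the spectral density matrix. We ask how far apart they must be to be detectable, and how accurately they can then be located.

The frequency domain suits this problem because it describes the covariances at all lags without a parametric model. Preuss et al. (2015) compared local spectral matrices in fixed dimension, and Schröder and Ombao (2019) examined one auto- or cross-spectrum at a time. In high dimension, Cho and Fryzlewicz (2015) used wavelet periodograms and Cho et al. (2024) used a factor-adjusted autoregression.

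Our starting point is Zhang and Chan (2023), who measured a break by the $k$-sparse spectral norm $\lambda$ of the spectral increment at some frequency. For $p$ series of length $N$ with breaks at least $\Delta$ apart, their Theorem 2 gives an error of order $(k/\lambda)^2\Delta^{1/3}\log^{2/3}(Np)$ observations. Its conditions require $\Delta\gtrsim (N/\Delta)^4(k/\lambda)^6\log(Np)$.

Optimal rates are known in neighbouring problems. For independent data, Wang et al. (2021) located covariance changes at a nearly minimax rate, and Moen (2024) found the minimax rate for testing one sparse covariance change. Luo et al. (2026) obtained optimal localization of changes in contemporaneous moments under mixing, with an eigengap-type condition and segments longer than $p^2$. For a single series, Casini and Perron (2021) derived minimax tests for spectral breaks, and Mosaferi et al. (2025) located one break optimally through an autoregressive approximation. These results do not cover a sparse change at an unknown frequency in high dimension.

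We give the minimax rates for that problem. Let $h>1$ be the decay exponent of the moving average coefficients, and let $\sigma$ bound the $k$-sparse spectral norm of the spectra. With $R_*\asymp(\sqrt{k\sigma}/\lambda)^{1/(h-1)}$, the critical spacing and the optimal largest error over $Q$ breaks are, respectively,
$$
\frac{R_*\sigma^2}{\lambda^2}\Big\{\frac k\sigma\log\frac{ep}{k}+\log\frac{R_*N}{\Delta}\Big\}
\qquad\text{and}\qquad
\frac{R_*\sigma^2}{\lambda^2}\log(Q+1).
$$
The setting of Zhang and Chan is $\sigma\asymp k$, where each break is located within order $(k/\lambda)^{2+1/(h-1)}$. Their bandwidth factor, which grows with $N$, is thus replaced by a factor $R_*$ that is free of $N$ and cannot be removed. The formula also shows that the effective sparsity is $k/\sigma$ rather than $k$.

Two devices lead to these rates. First, Maurey's sampling argument (Pisier, 1981) shows that a random signed sum of about $k/\sigma$ series can replace the best $k$-sparse projection. Searching over small subsets was used for sparse principal components by Ding et al. (2019). Second, we choose the final projection by the exponential mechanism (McSherry and Talwar, 2007), in the spirit of the stable selection of Zrnic and Jordan (2023). Given that choice, the innovations near a break are independent Gaussian vectors up to a small bounded shift. This removes the cost of selection from the error, although the process need not be mixing.

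The paper is arranged as follows. Section 2 states the problem, Section 3 the method and Section 4 the theory. Section 5 covers inputs and computation, and Section 6 concludes. All proofs are in the Supplementary Material below.

### 1.1 Notation

Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries and $^H$ for the conjugate transpose. Time intervals consist of integers, and $\mathbb D=\{1,2,4,\dots\}$. Positive constants $c,C$ depend only on $h$ and may change between occurrences. The same holds for the constants in $\lesssim$ and $\asymp$.

## 2. Main problem

We observe $\mathbf X_1,\dots,\mathbf X_N\in\mathbb R^p$, where
$$
\mathbf X_n=\sum_{m\ge0}\tilde{\mathbf A}_q(m)\mathbf Y_{n-m},\qquad n_{q-1}<n\le n_q,\quad q=1,\dots,Q+1. \tag{2.1}
$$
The real $p\times p'$ matrices $\tilde{\mathbf A}_q(m)$, the number $Q\ge0$ and the points $0=n_0<\dots<n_{Q+1}=N$ are unknown. Put $\Delta_q=\min(n_q-n_{q-1},n_{q+1}-n_q)$.

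**Assumption 1.** The $\mathbf Y_n$ are independent standard Gaussian vectors. For some $h>1$, every row of every $\tilde{\mathbf A}_q(m)$ has norm at most $(1+m)^{-h}$.

A constant factor in this bound is absorbed by rescaling the data. Zhang and Chan require $h>2$ and also a bound on the columns.

Let $\mathbf A_q(\omega)=\sum_m\tilde{\mathbf A}_q(m)e^{-\mathrm i\omega m}$. The spectra are $\mathbf f_q=\mathbf A_q\mathbf A_q^H$ and their increments are $\mathbf g_q=\mathbf f_{q+1}-\mathbf f_q$. The sparse spectral norm is
$$
\rho(\mathbf B,k)=\max\{|\boldsymbol\gamma^H\mathbf B\boldsymbol\gamma|:\ \boldsymbol\gamma\in\mathbb C^p,\ \|\boldsymbol\gamma\|_0\le k,\ \|\boldsymbol\gamma\|=1\}.
$$
We allow complex $\boldsymbol\gamma$, so that changes outside the co-spectrum also count. With $\zeta=\sum_{m\ge0}(1+m)^{-h}$, Assumption 1 implies $\rho(\mathbf f_q(\omega),k)\le\zeta^2k$.

**Assumption 2.** For integers $1\le k\le p$ and $1\le\Delta\le N$, and numbers $1\le\sigma\le\zeta^2k$ and $0<\lambda\le\sigma$, every segment and every break satisfy
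$$
\max_\omega\rho(\mathbf f_q(\omega),k)\le\sigma,\qquad \max_\omega\rho(\mathbf g_q(\omega),k)\ge\lambda,\qquad\Delta_q\ge\Delta .
$$

Let $\mathcal P=\mathcal P(k,\sigma,\lambda,\Delta)$ be the class defined by Assumptions 1 and 2. It imposes no eigengap and no sparse eigenvector. After rescaling, a process covered by Theorem 2 of Zhang and Chan belongs to $\mathcal P(k_0,\zeta^2k_0,\underline\lambda,\lfloor N\delta\rfloor)$, in their notation. The rates are expressed through
$$
R_*=\Big\lceil\Big(\frac{\sqrt{k\sigma}}{\lambda}\Big)^{\frac1{h-1}}\Big\rceil,\quad
s_*=\Big\lceil\frac k\sigma\Big\rceil,\quad
\epsilon_*=\frac{R_*\sigma^2}{\lambda^2},\quad
\Lambda(s)=s\log\frac{ep}k+\log\frac{R_*N}{\Delta}. \tag{2.2}
$$

A simple example, made precise in Section S.6, suggests these quantities. Let the activated series be $k/\sigma$ independent white noises, each repeated $\sigma$ times. At the break, the spectrum of one evenly weighted combination rises by a fraction $\lambda/\sigma$ on a band of width $1/R$. This takes coefficient rows of size $\lambda/(R\sqrt{k\sigma})$ up to lag $R$, so Assumption 1 permits $R\asymp R_*$. Each observation then carries information of order $1/\epsilon_*$. The factor $\Lambda(s_*)$ is the cost of searching over series, frequencies and times.

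## 3. Methodology

Section 3.1 draws a list of sparse projections and filters them. Section 3.2 compares their energies on two time intervals. Section 3.3 uses these comparisons to count and locate the breaks. The inputs are a level $\alpha\in(0,1/3)$, an integer $\bar s\ge1$ that sets the computing budget, and a large constant $K$.

### 3.1 Randomized sparse projections

A *letter* is a random vector that equals $\mathbf 0$ with probability $1/2$. Otherwise it is uniform on the $4p$ vectors $\pm\mathbf e_i,\pm\mathrm i\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors. For $s\le\bar s$ and $j\le J_s=\lceil(8p)^{2s}\log(N/\alpha)\rceil$, let $\mathbf b_{s,j}$ be a sum of $2s$ letters. All letters are independent of each other and of the data.

A *filter* is a tuple $a=(s,j,R,\omega)$ with $R\in\mathbb D$, $R\le N$ and $\omega\in\Omega_R=\{2\pi l/(8R):0\le l<8R\}$. With $\mathbf b=\mathbf b_{s,j}$, define
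$$
U_{a,n}=R^{-1/2}\sum_{l=0}^{R-1}e^{\mathrm i\omega l}\,\mathbf b^H\mathbf X_{n-l},\qquad
\beta_a=s^2R^{2-2h},\qquad L_a=2\log(8sjR). \tag{3.1}
$$
The weights satisfy $\sum_ae^{-L_a}\le(\pi^2/6)^2/4<1$.

A subscript $R$ on a function of $\omega$ denotes its Fejér mean, which multiplies the $l$th Fourier coefficient by $(1-|l|/R)_+$. If the observations in (3.1) all lie in segment $q$, then
$$
\beta_a+\mathbb E|U_{a,n}|^2=\beta_a+\mathbf b^H\mathbf f_{q,R}(\omega)\mathbf b=:v_{a,q}.
$$

### 3.2 Self-normalized spectral contrasts

A *cell* is an interval $I=(t,t+w]\subset(0,N]$ with $w\in\mathbb D$ and $t\in w\mathbb Z$. For cells $I,I'$ of the same length $w\ge R$, put
$$
\hat v_a(I)=\beta_a+\frac1{w-R+1}\sum_{n=t+R}^{t+w}|U_{a,n}|^2,\qquad
Z_a(I,I')=\sqrt{\frac wR}\,\Big|\log\frac{\hat v_a(I')}{\hat v_a(I)}\Big| .
$$
The ratio adapts to the noise level of each projection. The term $\beta_a$ accounts for dependence beyond lag $R$.

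Let $\tau_w=2\log\{2N/(\alpha w)\}$. The filters eligible at level $z\in\mathbb D$ are
$$
\mathbb A_w(z)=\{a:\ K^2(L_a+\tau_w)\le z^2\le w/R\}.
$$
The *level* $z(I,I')$ is the largest $z\in\mathbb D$ such that $Z_a(I,I')\ge z$ for some $a\in\mathbb A_w(z)$. It is zero if there is no such $z$.

### 3.3 Change point estimation

Steps 1 and 2 below apply the narrowest-over-threshold rule (Baranowski et al., 2019) to deterministic intervals, as in Kovács et al. (2023). Steps 3 to 5 refine each location.

**Algorithm 1.**

1. Flag each interval $(t,t+3w]$ made of three cells of length $w$ whose first and third cells have positive level.
2. Select a shortest flagged interval and unflag all intervals that meet it. Repeat until none is flagged. Let $\tilde n_1<\dots<\tilde n_{\hat Q}$ be the right ends of the selected intervals, with $\tilde n_0=0$ and $\tilde n_{\hat Q+1}=N$.
3. For each $q\le\hat Q$, take the largest $w\in\mathbb D$ with $8w\le\min(\tilde n_q-\tilde n_{q-1},\tilde n_{q+1}-\tilde n_q)$, and a multiple $t$ of $w$ nearest to $\tilde n_q$. Put $I^-=(t-4w,t-3w]$, $I^+=(t+3w,t+4w]$ and $z=z(I^-,I^+)$. If $w$ does not exist or $z=0$, return $\hat n_q=\tilde n_q$.
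4. Otherwise draw $\hat a\in\mathbb A_w(z)$ with probability proportional to $\exp\{zZ_a(I^-,I^+)/K\}$.
5. With $\hat v^\pm=\hat v_{\hat a}(I^\pm)$, return a minimizer $\hat n_q$ over $t-w\le n\le t+w$ of
$$
\operatorname{sign}(\hat v^+-\hat v^-)\sum_{i=t-w+1}^{n}\Big(|U_{\hat a,i}|^2+\beta_{\hat a}-\frac{\hat v^-+\hat v^+}2\Big).
$$

## 4. Theoretical properties

Throughout, $K$ is a sufficiently large constant depending only on $h$. The constants $C_0,C_1,c_1,c_2$ below also depend only on $h$. Probabilities include the randomness of the algorithm.

The first result lets each break have its own sparsity, direction, frequency and bandwidth.

**Theorem 1.** *Let Assumption 1 hold. Suppose that for each $q\le Q$ there are $k\le p$, $s\le\bar s$, $R\in\mathbb D$, $\omega\in\Omega_R$ and a unit vector $\boldsymbol\gamma\in\mathbb C^p$ with $\|\boldsymbol\gamma\|_0\le k$ such that*
$$
\epsilon_q=R\left(\frac{\boldsymbol\gamma^H\{\mathbf f_{q,R}(\omega)+\mathbf f_{q+1,R}(\omega)\}\boldsymbol\gamma+k/s+kR^{2-2h}}{\boldsymbol\gamma^H\mathbf g_{q,R}(\omega)\boldsymbol\gamma}\right)^2
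$$
*satisfies*
$$
\Delta_q\ge C_0\epsilon_q\Lambda_q,\qquad \Lambda_q=s\log\frac{ep}k+\log\frac{RN}{\alpha\Delta_q}. \tag{4.1}
$$
*Then $\hat Q=Q$ on an event $\mathcal E$ of probability at least $1-3\alpha$. For every $q\le Q$ and $x\ge1$,*
$$
\mathbb P\big(\mathcal E\cap\{|\hat n_q-n_q|>C_0x\epsilon_q\}\big)\le e^{-x}.
$$

The search cost $\Lambda_q$ appears in the condition but not in the error. Broad-band changes benefit automatically. For instance, a covariance shift of sparse norm $\lambda$ has $\epsilon_q\lesssim(k/\lambda)^2$, by taking $R=s=1$. The worst case over $\mathcal P$ is our main upper bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $s\le\bar s$, and put $\epsilon(s)=R_*(\sigma+k/s)^2/\lambda^2$. Suppose that*
$$
\Delta\ge C_1\epsilon(s)\{\Lambda(s)+\log(1/\alpha)\}.
$$
*Then for each $x\ge1$, with probability at least $1-3\alpha-e^{-x}$,*
$$
\hat Q=Q\qquad\text{and}\qquad\max_{q\le Q}|\hat n_q-n_q|\le C_1\epsilon(s)\{x+\log(Q+1)\}.
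$$
*If $\bar s\ge s_*$, this applies with $s=s_*$, for which $\epsilon(s_*)\le4\epsilon_*$.*

In the setting of Zhang and Chan we have $s_*=1$, so $\bar s=1$ suffices. With $\delta=\Delta/N$ and a fixed confidence level, the two results compare as follows.

| | Zhang and Chan, Theorem 2 | Theorem 2, $\bar s=1$ |
|---|---|---|
| Spacing required | $\delta^{-4}(k/\lambda)^6\log(Np)$ or more | $(k/\lambda)^{2+\frac1{h-1}}\log\{epR_*/(k\delta)\}$ |
| Largest error | $(k/\lambda)^2\Delta^{1/3}\log^{2/3}(Np)$ | $(k/\lambda)^{2+\frac1{h-1}}\log(Q+1)$ |
| Decay | $h>2$, rows and columns | $h>1$, rows |
| Eigengap and good initial vector | needed | not needed |
| Search intervals of length $O(\Delta)$ | needed | not needed |

Their theorem has a polynomially small failure probability. To match it, take $\log(1/\alpha)\asymp x\asymp\log(Np)$, so that both of our logarithms become $\log(Np)$. Both bounds remain better. Indeed, $2+1/(h-1)<3$ when $h>2$, while their spacing condition makes their error bound at least of order $\delta^{-4/3}(k/\lambda)^4\log(Np)$.

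The next theorem shows that no method improves on Theorem 2, even by a logarithmic factor.

**Theorem 3.** *Let $\lambda\le c_1\sigma$ and $N\ge3\Delta$.*

*(i) If $\Delta\le c_1\epsilon_*\Lambda(s_*)$, then every estimator $\check Q$ has $\sup_{\mathcal P}\mathbb P(\check Q\ne Q)\ge1/4$.*

*(ii) Let $Q\ge1$ be known and $N\ge2(Q+1)\Delta$. For every estimator $(\check n_q)$, some member of $\mathcal P$ with $Q$ breaks has*
$$
\mathbb P\Big(\max_q|\check n_q-n_q|\ge c_1\min\{\Delta,\ \epsilon_*\log(Q+1)\}\Big)\ge\frac14 .
$$

The processes in the proof have increments of rank one with a real $k$-sparse eigenvector, and they obey the column bound of Zhang and Chan. When $\sigma\asymp k$ they also have $\rho(\mathbf f_q(\omega),k)\asymp k$. The lower bounds therefore persist under the narrower model assumptions of that paper.

When $s_*$ is large, a budget $\bar s=s<s_*$ needs a spacing of order $R_*k^2/(s\lambda^2)$, up to logarithms. The last result gives the same threshold for polynomials of degree about $s$. Such bounds are commonly read as evidence of computational hardness (Ding et al., 2019), although they do not prove it.

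**Theorem 4.** *Let $\lambda\le c_2\sigma$, $N\ge3\Delta$ and $s_*\le p/k$. Suppose that $1\le D\le c_2s_*$ and $\Delta\le c_2R_*k^2/(D\lambda^2)$. There are a law $P_0\in\mathcal P$ with no break and a mixture $P_1$ of laws in $\mathcal P$ with two breaks such that*
$$
|\mathbb E_1\Psi-\mathbb E_0\Psi|\le(\operatorname{Var}_0\Psi)^{1/2}
$$
*for every polynomial $\Psi$ of degree at most $D$ in the data.*

## 5. Practical issues

Algorithm 1 does not use $k$, $\sigma$, $\lambda$, $\Delta$ or $Q$, and $\bar s=p$ makes it rate optimal for all of them at once. It does use $h$ and the scale in Assumption 1. When $\bar s=1$, any $h_0\in(1,h]$ may replace $h$ in $\beta_a$. The term $kR^{2-2h_0}$ in Theorem 1 is then at most $k/s$. Hence Theorem 2 still holds with the true $h$ in $R_*$, with constants that also depend on $h_0$.

Each projection has $O(N)$ pairs $(R,\omega)$, and cumulative sums give all cell energies of a filter in $O(N)$ operations. The total cost is $O\{\bar s(8p)^{2\bar s}N^2\log(N/\alpha)\}$. For $\bar s=1$ this is $O\{p^2N^2\log(N/\alpha)\}$. The constants have not been optimized, and we make no claim about performance in moderate samples.

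## 6. Discussion

We have found the minimax spacing and localization rates for sparse spectral breaks in Gaussian linear processes. The sparse norm of the spectrum affects them in three ways. It sets the noise level, it reduces the effective sparsity to $k/\sigma$, and it helps determine the narrowest band on which a change can occur.

Several questions remain. The proofs use Gaussianity, so they do not improve the heavy-tailed results in the supplement of Zhang and Chan. We have not studied recovery of the activated series, which they address by estimating an eigenvector. Finally, one filter per break is enough in the worst case, but a change spread over several bands with different directions should be located better by combining filters.

## Supplementary Material

In the proofs, $c$ and $C$ do not depend on $K$. We choose $K$ first and $C_0$ afterwards. The projections $\mathbf b_{s,j}$ are held fixed in Sections S.1 and S.3. We drop the subscript $a$ when the filter is clear.

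### S.1 Deviation bounds for a filtered series

Fix a filter and either one segment or two adjacent segments. Let $v$ be the largest $v_{a,q}$ over these segments. In this subsection, $n$ ranges over the indices for which they contain all of $\mathbf X_{n-R+1},\dots,\mathbf X_n$. Write $U_n=\sum_{m\ge0}\boldsymbol\psi_n(m)\mathbf Y_{n-m}$, with complex row vectors $\boldsymbol\psi_n(m)$.

**Lemma 1.** *For $m\ge2R$ we have $\|\boldsymbol\psi_n(m)\|\le C\sqrt\beta R^{h-1/2}m^{-h}$. Moreover,*
$$
\sum_m\|\boldsymbol\psi_n(m)\|^2\le Cv,\qquad \sum_m\|\boldsymbol\psi_n(m)\|\le C\sqrt{Rv}.
$$

*Proof.* Since $\|\mathbf b\|_1\le2s$, we have $\|\boldsymbol\psi_n(m)\|\le2sR^{1/2}(m/2)^{-h}$ for $m\ge2R$. This is the first bound. As $\beta\le v$, the other two follow from it and Cauchy–Schwarz once we show that $\sum_{m<2R}\|\boldsymbol\psi_n(m)\|^2\le Cv$.

Let $\mathbf P_q(m)=\sum_{j=0}^me^{-\mathrm i\omega j}\mathbf b^H\tilde{\mathbf A}_q(j)$, which is zero for $m<0$. If the terms $l_1\le l<l_2$ of (3.1) lie in segment $q$, they contribute
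$$
R^{-1/2}e^{\mathrm i\omega m}\{\mathbf P_q(m-l_1)-\mathbf P_q(m-l_2)\}
$$
to $\boldsymbol\psi_n(m)$. Put $\mathbf d(m)=\mathbf P_q(m)-\mathbf P_q(m-R)$. Applying the whole filter to the stationary process with coefficients $\tilde{\mathbf A}_q$ gives $\sum_m\|\mathbf d(m)\|^2=R\,\mathbf b^H\mathbf f_{q,R}(\omega)\mathbf b\le Rv$. For $m<2R$ we have $\mathbf P_q(m)=\mathbf d(m)+\mathbf d(m-R)$, so $\sum_{m<2R}\|\mathbf P_q(m)\|^2\le4Rv$. Finally, $\boldsymbol\psi_n(m)$ is a sum of at most two such contributions. ∎

For an interval $J$ of such indices, let $\Xi_J=\sum_{n\in J}(|U_n|^2-\mathbb E|U_n|^2)$.

**Lemma 2.** *(i) For $x>0$,*
$$
\mathbb P\big[|\Xi_J|>Cv\{\sqrt{|J|Rx}+\min(R,|J|)x\}\big]\le2e^{-x}.
$$

*(ii) Let $\ell\in\mathbb D$, $\ell\ge R$ and $\vartheta=\sqrt{R/\ell}$. Let $J_1\subset J_2\subset\cdots$ have a common endpoint and $|J_r|=r$. For $x\ge1$,*
$$
\mathbb P\big(|\Xi_{J_r}|>r\vartheta v/100\text{ for some }r\ge x\ell\big)\le Ce^{-cx}.
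$$

*Proof.* (i) Let $\boldsymbol\Sigma$ be the covariance matrix of $(\operatorname{Re}U_n,\operatorname{Im}U_n)_{n\in J}$. Lemma 1 gives $\operatorname{tr}\boldsymbol\Sigma\le Cv|J|$.

The interval $J$ splits into at most two stretches on which $\boldsymbol\psi_n$ does not depend on $n$, and fewer than $R$ other indices. On each stretch, Young's convolution inequality bounds the norm of the covariance by $(\sum_m\|\boldsymbol\psi_n(m)\|)^2\le CRv$. On the other indices the trace gives the same bound. Hence $\|\boldsymbol\Sigma\|\le Cv\min(R,|J|)$ and $\|\boldsymbol\Sigma\|_F^2\le Cv^2R|J|$.

By Lemma 1 of Laurent and Massart (2000), $|\Xi_J|\le2\|\boldsymbol\Sigma\|_F\sqrt x+2\|\boldsymbol\Sigma\|x$ with probability at least $1-2e^{-x}$.

(ii) Fix $j\ge\lfloor x\rfloor$ and consider $j\ell\le r<(j+1)\ell$. Then $J_r$ is the disjoint union of $J_{j\ell}$ and, for each $u\ge1$, at most one of $2^u$ fixed intervals of length $2^{-u}\ell$. Apply (i) to $J_{j\ell}$ with parameter $y$, and to the intervals of length $2^{-u}\ell$ with parameter $y+u$. Note that $R\le\sqrt{\ell R}=\vartheta\ell$. With probability at least $1-Ce^{-y}$, all these $r$ satisfy
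$$
|\Xi_{J_r}|\le Cv\vartheta\ell\Big\{\sqrt{jy}+y+\sum_{u\ge1}2^{-u/2}(y+u)\Big\}\le Cv\vartheta\ell(\sqrt{jy}+y+1).
$$
For $y=cj$ with $c$ small, this is at most $j\ell\vartheta v/100$ once $j$ exceeds a constant. Summing over $j$ proves the claim for large $x$. Enlarging $C$ covers the remaining $x$. ∎

### S.2 The list contains a good projection

Let $\theta_{a,q}=|v_{a,q+1}-v_{a,q}|/\max(v_{a,q},v_{a,q+1})$. Then
$$
\theta_{a,q}=1-\exp\{-|\log(v_{a,q+1}/v_{a,q})|\}. \tag{S.1}
$$

**Lemma 3.** *Under the conditions of Theorem 1, the following holds with probability at least $1-\alpha$ over the projections. For each $q\le Q$ there are a filter $a$ and a number $y\ge1$ with*
$$
\theta_{a,q}^2/R\ge cy/\epsilon_q\qquad\text{and}\qquad L_a\le Cy\Lambda_q.
$$

*Proof.* Fix $q$ and its $k,s,R,\omega,\boldsymbol\gamma$. Put $\mathbf F=\mathbf f_{q,R}(\omega)+\mathbf f_{q+1,R}(\omega)$ and $\mathbf g=\mathbf g_{q,R}(\omega)$. Fejér means of spectra are positive semidefinite, so $R\le\epsilon_q\le N$.

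Write $\boldsymbol\gamma=\sum_{\mathbf e}\gamma_{\mathbf e}\mathbf e$ over the $4p$ nonzero letter values, with $\gamma_{\mathbf e}\ge0$, $\sum\gamma_{\mathbf e}^2=1$ and at most $2k$ nonzero terms. Let $\nu$ give mass $\gamma_{\mathbf e}/\sqrt{2k}$ to $\mathbf e$ and the remaining mass to $\mathbf 0$. Its mean is $\boldsymbol\gamma/\sqrt{2k}$. Its density with respect to the law of a letter has second moment at most $4p/k+2\le6p/k$.

Let $\mathbf b',\mathbf b''$ be independent sums of $s$ independent draws from $\nu$. Let $\iota$ be an independent random sign, and put $\mathbf b=\mathbf b'+\iota\mathbf b''$. Denote the law of $\mathbf b_{s,j}$ by $\Pi$. Letters are symmetric, so Cauchy–Schwarz gives, for every set $\mathbb B$,
$$
\mathbb P(\mathbf b\in\mathbb B)^2\le(6p/k)^{2s}\,\Pi(\mathbb B). \tag{S.2}
$$

Let $v(\mathbf b)$ and $\theta(\mathbf b)$ be the values of $\max(v_{a,q},v_{a,q+1})$ and $\theta_{a,q}$ for the projection $\mathbf b$. Then
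$$
\mathbb E\{\theta(\mathbf b)v(\mathbf b)\}=\mathbb E|\mathbf b^H\mathbf g\mathbf b|\ge|\mathbb E(\iota\,\mathbf b^H\mathbf g\mathbf b)|=\frac{s^2}k|\boldsymbol\gamma^H\mathbf g\boldsymbol\gamma| .
$$
The diagonal entries of $\mathbf F$ are at most $2\zeta^2$. Thus $\mathbf F^{1/2}(\mathbf b'-\mathbb E\mathbf b')$ is a sum of $s$ independent, centred, bounded vectors, and its norm has fourth moment at most $Cs^2$. The same holds for $\mathbf b''$. Since $v(\mathbf b)\le\beta+\|\mathbf F^{1/2}\mathbf b\|^2$,
$$
\{\mathbb Ev(\mathbf b)^2\}^{1/2}\le C\frac{s^2}k\big(\boldsymbol\gamma^H\mathbf F\boldsymbol\gamma+k/s+kR^{2-2h}\big).
$$
Cauchy–Schwarz now gives $\mathbb E\theta(\mathbf b)^2\ge4\eta$, where $\eta=cR/\epsilon_q$.

Some $y\ge1$ satisfies $\mathbb P\{\theta(\mathbf b)^2\ge y\eta\}\ge y^{-2}$. Otherwise, integrating the tail would give $\mathbb E\theta(\mathbf b)^2\le2\eta$. For this $y$, the set $\mathbb B=\{\theta^2\ge y\eta\}$ has
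$$
\Pi(\mathbb B)\ge\max\{y^{-4}(6p/k)^{-2s},\ (8p)^{-2s}\}.
$$
The first bound is (S.2). The second holds because every point in the support of $\Pi$ has at least that mass.

With probability at least $1-\alpha\Delta_q/N$, some $j\le\lceil\log\{N/(\alpha\Delta_q)\}/\Pi(\mathbb B)\rceil\le J_s$ has $\mathbf b_{s,j}\in\mathbb B$. The filter $(s,j,R,\omega)$ then has $L_a\le C(\Lambda_q+\log y)\le Cy\Lambda_q$. A union bound finishes the proof, since $\sum_q\Delta_q\le N$. ∎

### S.3 The effect of selecting the filter

The next lemma is a blockwise form of known transport bounds for log-Lipschitz perturbations of a Gaussian law; see Khudiakova et al. (2024). We include a proof.

**Lemma 4.** *Let $\varphi(\mathbf y_1,\dots,\mathbf y_m)$ be $\kappa$-Lipschitz in each block $\mathbf y_i\in\mathbb R^{p'}$. Let $\mathbf Y$ have density proportional to $e^\varphi$ with respect to the standard Gaussian law. Then $\mathbf Y$ can be coupled with a standard Gaussian $\mathbf G$ so that $\max_i\|\mathbf Y_i-\mathbf G_i\|\le\kappa$ almost surely.*

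*Proof.* Suppose first that $\varphi$ is smooth with bounded second derivatives. Run the diffusions
$$
d\mathbf Y(u)=\{\nabla\varphi(\mathbf Y(u))-\mathbf Y(u)\}du+\sqrt2\,d\mathbf B(u),\qquad d\mathbf G(u)=-\mathbf G(u)du+\sqrt2\,d\mathbf B(u)
$$
with the same Brownian motion. Start them in their invariant laws, which are the two laws in the statement. Then
$$
\mathbf Y(T)-\mathbf G(T)=e^{-T}\{\mathbf Y(0)-\mathbf G(0)\}+\int_0^Te^{u-T}\nabla\varphi(\mathbf Y(u))\,du .
$$
Each block of the integral has norm at most $\kappa$. The pairs $(\mathbf Y(T),\mathbf G(T))$ have fixed marginals and so are tight. Any weak limit point as $T\to\infty$ is the required coupling.

A general $\varphi$ is a uniform limit of mollifications with the same Lipschitz constants. Taking another weak limit completes the proof. ∎

Now fix $q\le Q$, $w,z\in\mathbb D$ and $t\in w\mathbb Z$ with $w<\Delta_q/7$, $|t-n_q|<w$ and $\mathbb A_w(z)\ne\emptyset$. Then $z\ge K$. Since $\sum_ae^{-L_a}\le1$,
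$$
|\mathbb A_w(z)|\le\exp(z^2/K^2-\tau_w). \tag{S.3}
$$
Put $\ell=w/z^2\in\mathbb D$. For $a\in\mathbb A_w(z)$, put
$$
\vartheta=\sqrt{R/\ell}\le1,\qquad v^-=v_{a,q},\qquad v^+=v_{a,q+1},\qquad v=\max(v^-,v^+).
$$
Let $J_r^-=(n_q-r,n_q]$ and $J_r^+=(n_q,n_q+r]$. Define $\mathcal B_a(x)$ as the event that, for one of the two signs and some $r\ge x\ell$ with $J_r^\pm\subset(t-w,t+w]$,
$$
\Big|\sum_{n\in J_r^\pm}\big(|U_{a,n}|^2+\beta_a-v^\pm\big)\Big|\ge r\vartheta v/7. \tag{S.4}
$$

**Lemma 5.** *Let $\hat a$ be drawn as in Step 4, with these fixed $w,t,z$. Then $\mathbb P\{\mathcal B_{\hat a}(x)\}\le Ce^{-cx}$ for $x\ge1$.*

*Proof.* We may assume that $x$ exceeds a large constant. We may also assume $x\le2z^2$, since otherwise the event is empty. Let $\mathbb M=(t-3w,t+w]$.

*The remote past.* For $n\in(t-w,t+w]$, let $U^\circ_{a,n}$ be the part of $U_{a,n}$ due to the innovations $\mathbf Y_i$ with $i\le t-3w$. Their lags exceed $2w$, so Lemma 1 gives $\mathbb E|U^\circ_{a,n}|^2\le Cv(R/w)^{2h-1}$. Let $\mathcal R$ be the event that $|U_{a,n}^\circ|>\vartheta\sqrt v/150$ for some such $n$ and some $a\in\mathbb A_w(z)$. The Gaussian tail bound gives
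$$
\mathbb P(\mathcal R)\le\sum_{a\in\mathbb A_w(z)}8R\cdot\frac wR\exp\{-cz^2(w/R)^{2h-2}\}.
$$
Both $R$ and $|\mathbb A_w(z)|$ are at most $e^{z^2/K^2}$. Also $\log(w/R)\le(w/R)^{2h-2}/(2h-2)$ and $z\ge K$. For large $K$ it follows that $\mathbb P(\mathcal R)\le8e^{-cz^2/2}\le8e^{-cx/4}$.

*Sensitivity of the draw.* Let $i\in\mathbb M$. The energy $\hat v_a(I^-)$ does not involve $\mathbf Y_i$, and $\hat v_a(I^+)$ involves it only at lags above $2w$. By Lemma 1 and Cauchy–Schwarz,
$$
\|\nabla_{\mathbf Y_i}\hat v_a(I^+)\|\le C\{\hat v_a(I^+)\beta_a\}^{1/2}R^{h-1/2}w^{-h}\le C\hat v_a(I^+)R^{h-1/2}w^{-h}.
$$
Hence each $Z_a(I^-,I^+)$ is Lipschitz in $\mathbf Y_i$ with constant $Cw^{-1/2}(R/w)^{h-1}\le Cw^{-1/2}$. Therefore $\log\mathbb P(\hat a=a\mid\mathbf Y)$ is Lipschitz in $\mathbf Y_i$ with constant $\kappa=Cz/(K\sqrt w)$.

*Coupling.* Condition on $\hat a=a$ and on values of $(\mathbf Y_i)_{i\notin\mathbb M}$ for which $\mathcal R$ fails. By Bayes' formula, Lemma 4 applies to the conditional law of $(\mathbf Y_i)_{i\in\mathbb M}$. It supplies independent standard Gaussian vectors $\tilde{\mathbf Y}_i$, $i\in\mathbb M$, with $\|\mathbf Y_i-\tilde{\mathbf Y}_i\|\le\kappa$. Add fresh independent standard Gaussian vectors $\tilde{\mathbf Y}_i$ for $i\le t-3w$.

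Let $\tilde U_n$ be the output of filter $a$ built from $\tilde{\mathbf Y}$. Under the conditioning, $(\tilde U_n)$ has the unconditional law of $(U_{a,n})$. By Lemma 1, the shifts on $\mathbb M$ change each output by at most
$$
C\kappa\sqrt{Rv}\le C\vartheta\sqrt v/K\le\vartheta\sqrt v/150 .
$$
So, unless $\mathcal R$ occurs for $\tilde{\mathbf Y}$, we have $|U_{a,n}-\tilde U_n|\le\vartheta\sqrt v/50$ on $(t-w,t+w]$. This implies
$$
\big||U_{a,n}|^2-|\tilde U_n|^2\big|\le\frac\vartheta{50}\big(|\tilde U_n|^2+2v\big). \tag{S.5}
$$

*Conclusion.* On $J_r^\pm$ we have $\mathbb E|\tilde U_n|^2+\beta_a=v^\pm$, except at fewer than $R$ indices where the filter straddles $n_q$. Their total bias is at most $CRv\le C\ell\vartheta v\le r\vartheta v/100$.

By Lemma 2(ii), with probability at least $1-Ce^{-cx}$, every sum in (S.4) formed with $\tilde U_n$ has modulus at most $r\vartheta v/50$. In that case $\sum_{J_r^\pm}|\tilde U_n|^2\le2rv$. Then (S.5) bounds the sums formed with $U_{a,n}$ by $r\vartheta v/10$, so $\mathcal B_a(x)$ fails. Averaging over the conditioning gives $\mathbb P\{\mathcal B_{\hat a}(x)\}\le2\mathbb P(\mathcal R)+Ce^{-cx}$. ∎

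### S.4 Proof of Theorem 1

Fix projections for which the conclusion of Lemma 3 holds.

*Step 1: uniform control of the energies.* Apply Lemma 2(i) with $x=L_a+\tau_w$ to every cell $I$ that lies within one segment $q$, and to every $a\in\bigcup_z\mathbb A_w(z)$, where $w=|I|$. The total failure probability is at most $\sum_{w\in\mathbb D,\,w\le N}2(N/w)e^{-\tau_w}\le\alpha$. We work on the complementary event.

If $a\in\mathbb A_w(z)$ and $\vartheta=z\sqrt{R/w}$, then $\vartheta\le1$, $R\le w/2$ and $Rx/w\le\vartheta^2/K^2$. For large $K$ we obtain
$$
|\hat v_a(I)/v_{a,q}-1|\le C\vartheta/K\le\vartheta/200. \tag{S.6}
$$
Consequently, for cells $I,I'$ of length $w$ within segments $q,q'$,
$$
\Big|Z_a(I,I')-\sqrt{w/R}\,\big|\log(v_{a,q'}/v_{a,q})\big|\Big|\le z/50\qquad(a\in\mathbb A_w(z)). \tag{S.7}
$$
In particular, two cells within the same segment have level zero.

*Step 2: power.* Let $I,I'$ be cells of length $w\ge\Delta_q/600$ within segments $q$ and $q+1$. Take $a$ and $y$ from Lemma 3. Since $\tau_w\le C\Lambda_q$, condition (4.1) with $C_0$ large gives
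$$
w\theta_{a,q}^2/R\ge cyw/\epsilon_q\ge16K^2(L_a+\tau_w).
$$
Choose $z\in\mathbb D$ with $2z\le\theta_{a,q}\sqrt{w/R}<4z$. Then $a\in\mathbb A_w(z)$. By (S.1) and (S.7), $Z_a(I,I')\ge2z-z/50\ge z$. Thus, for a constant $c_3>0$,
$$
z(I,I')^2\ge c_3w/\epsilon_q>0. \tag{S.8}
$$

*Step 3: counting.* By Step 1, each flagged interval contains a break. As $\Delta_q\ge C_0$, there is $w\in\mathbb D\cap(\Delta_q/600,\Delta_q/300]$. By (S.8), the interval of three cells of this length with $n_q$ in its middle cell is flagged.

This interval meets a selected interval that is no longer than it. The selected interval contains a break within $\Delta_q/50$ of $n_q$, and that break can only be $n_q$. So each $n_q$ lies in a selected interval of length at most $\Delta_q/100$, which contains no other break. The selected intervals are disjoint and each contains a break. Hence $\hat Q=Q$ and $|\tilde n_q-n_q|\le\Delta_q/100$.

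Each estimated segment length is now within two percent of the true one. The pair $(w,t)$ chosen by the algorithm for break $q$ therefore satisfies
$$
\Delta_q/17<w<\Delta_q/7,\qquad |t-n_q|<w.
$$
At most four deterministic pairs meet these constraints. For each of them, $I^-$ and $I^+$ lie within segments $q$ and $q+1$, so (S.8) applies.

*Step 4: the selected filter.* Some $a\in\mathbb A_w(z)$ has $Z_a\ge z$. By (S.3), given the data, the probability that $Z_{\hat a}<z/2$ is at most
$$
|\mathbb A_w(z)|e^{-z^2/(2K)}\le e^{-\tau_w}\le\alpha\Delta_q/N.
$$
Let $\mathcal E$ be the event that the conclusions of Lemma 3 and Step 1 hold and that $Z_{\hat a}\ge z/2$ for every break. Then $\mathbb P(\mathcal E)\ge1-3\alpha$.

On $\mathcal E$, (S.7) gives $|\log(v^+/v^-)|\ge0.48\vartheta$ for the selected filter. Hence $|v^+-v^-|\ge\vartheta v/3$ by (S.1). By (S.6), $\hat v^+-\hat v^-$ has the sign of $v^+-v^-$. Also $(\hat v^-+\hat v^+)/2$ lies between $v^-$ and $v^+$, at distance at least $\vartheta v/7$ from each.

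The criterion minimized by the algorithm is no larger at $\hat n_q$ than at $n_q$. So if $\hat n_q=n_q\pm r$ with $r\ge1$, inequality (S.4) holds on $J_r^\pm$.

*Step 5: localization.* We may suppose that a filter $\hat a(w,t,z)$ is drawn in advance for every triple, and that the algorithm reads the one it needs. Given $w$, let $z_0$ be the least element of $\mathbb D$ with $z_0^2\ge c_3w/\epsilon_q$. On $\mathcal E$, the level is $2^uz_0$ for some integer $u\ge0$.

If also $|\hat n_q-n_q|>x\epsilon_q/c_3$, then $|\hat n_q-n_q|\ge4^ux\ell$. By Step 4, $\mathcal B_{\hat a(w,t,2^uz_0)}(4^ux)$ occurs. Lemma 5 and a union bound over $(w,t)$ and $u$ give
$$
\mathbb P\big(\mathcal E\cap\{|\hat n_q-n_q|>x\epsilon_q/c_3\}\big)\le4\sum_{u\ge0}Ce^{-c4^ux}\le Ce^{-cx}\qquad(x\ge1).
$$
Replacing $x$ by a large constant multiple of $x$ proves the theorem. ∎

### S.5 Proof of Theorem 2

Fix $q$. Choose a $k$-sparse unit vector $\boldsymbol\gamma$ such that $u(\omega)=\boldsymbol\gamma^H\mathbf g_q(\omega)\boldsymbol\gamma$ has $\|u\|_\infty\ge\lambda$. Let $R$ be the least element of $\mathbb D$ with
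$$
\eta:=\frac{\sqrt kR^{1-h}}{h-1}\le\frac{\lambda}{48\sqrt\sigma}.
$$
Then $R\le CR_*$, $\eta\le\sqrt\sigma$ and $kR^{2-2h}\le C\sigma$.

The vector $\boldsymbol\gamma^H\mathbf A_q(\omega)$ has norm at most $\sqrt\sigma$. Dropping its terms with lag $m\ge R$ moves it by at most $\eta$, since $\|\boldsymbol\gamma\|_1\le\sqrt k$. Its squared norm therefore changes by at most $3\eta\sqrt\sigma\le\lambda/16$. The same holds for segment $q+1$. So $u$ is uniformly within $\lambda/8$ of a trigonometric polynomial of degree less than $R$.

The de la Vallée Poussin operator $u\mapsto2u_{2R}-u_R$ fixes such polynomials and has norm at most 3 for the supremum norm. Thus $\|2u_{2R}-u_R\|_\infty\ge\lambda-4\lambda/8$. It follows that $\|u_{R'}\|_\infty\ge\lambda/6$ for some $R'\in\{R,2R\}$.

By Bernstein's inequality, the derivative of $u_{R'}$ is bounded by $R'\|u_{R'}\|_\infty$. Every frequency is within $\pi/(8R')$ of $\Omega_{R'}$ modulo $2\pi$. Hence $|u_{R'}(\omega)|\ge\lambda/12$ at some $\omega\in\Omega_{R'}$.

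Fejér means preserve the bound $\sigma$, so these choices give $\epsilon_q\le C\epsilon(s)$ and $\Lambda_q\le C\{\Lambda(s)+\log(1/\alpha)\}$. Condition (4.1) holds when $C_1$ is large. Apply Theorem 1 with $x+\log(Q+1)$ in place of $x$, and sum over $q$. ∎

### S.6 Proofs of Theorems 3 and 4

**A family of processes.** Define
$$
\mu=\lfloor\min(\sigma,k)\rfloor,\quad s=\lfloor k/\mu\rfloor,\quad B=\lfloor p/(s\mu)\rfloor,\quad d=sB,\quad\theta=\frac{4\lambda}\mu,\quad R=\Big\lfloor\frac12\Big(\frac{\sqrt s}\theta\Big)^{\frac1{h-1}}\Big\rfloor .
$$
Since $\lambda/\sigma$ is small, we may assume $\theta\le\min(1/6,2^{1-h})$. Then $R\ge1$, and
$$
s\asymp s_*\asymp k/\sigma,\qquad B\asymp p/k,\qquad R\asymp R_*,\qquad R/\theta^2\asymp\epsilon_*.
$$

Let $\mathbf E$ be the $p\times d$ matrix that repeats each coordinate $\mu$ times and pads with zeros. Let $\mathbf O$ be the orthogonal discrete cosine matrix of order $d$, whose entries are at most $\sqrt{2/d}$ in modulus. Take $p'=d$ and $\boldsymbol\xi_n=\mathbf O\mathbf Y_n$.

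Split the $d$ coordinates into $s$ groups of size $B$. Let $\mathbf u$ have one entry $\pm s^{-1/2}$ in each group and zeros elsewhere. For a multiple $\omega$ of $2\pi/R$, let $\phi_m=R^{-1}\cos(\omega m)$ for $1\le m\le R$ and $\phi_m=0$ otherwise. For $\mathbb I\subset(0,N]$, set
$$
\mathbf W_n=\boldsymbol\xi_n+\theta\,1\{n\in\mathbb I\}\,\mathbf u\mathbf u^\top\sum_{m}\phi_m\boldsymbol\xi_{n-m},\qquad\mathbf X_n=\tfrac12\mathbf E\mathbf W_n .
$$

This has the form (2.1). The row norms are at most $1/2$ at lag zero. At lags $1\le m\le R$ they are at most
$$
\frac{\theta}{2R\sqrt s}\le(2R)^{-h}\le(1+m)^{-h}.
$$
The column quantity $(\sum_j\max_i|\tilde{\mathbf A}_{ij}(m)|^2)^{1/2}$ used by Zhang and Chan is at most $1/\sqrt2$ at lag zero and at most $\theta/(2R\sqrt s)$ at the other lags.

Let $\hat\phi$ be the transfer function of $\phi$, so that $|\hat\phi|\le1$ and $\operatorname{Re}\hat\phi(\omega)\ge1/2$. The spectra on and off $\mathbb I$ have norm at most $\mu(1+\theta)^2/4\le\sigma$. They differ by
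$$
\tfrac14(|1+\theta\hat\phi|^2-1)(\mathbf E\mathbf u)(\mathbf E\mathbf u)^\top .
$$
Here $\|\mathbf E\mathbf u\|_0\le k$ and $\|\mathbf E\mathbf u\|^2=\mu$, so the sparse norm of the difference at $\omega$ is at least $\mu\theta/4=\lambda$. The process thus belongs to $\mathcal P$ whenever its segments have length at least $\Delta$.

We give the statistician all of $(\mathbf W_n)_{-R<n\le N}$, which can only help. Stacked, this vector is $(\mathbf I+\theta\mathbf T\otimes\mathbf u\mathbf u^\top)\boldsymbol\xi$, where $\mathbf T_{nn'}=1\{n\in\mathbb I\}\phi_{n-n'}$. The matrix $\mathbf T$ is strictly lower triangular, with $\|\mathbf T\|\le1$ and $\|\mathbf T\|_F^2\le|\mathbb I|/R$. The covariance is $\mathbf I+\mathbf M\otimes\mathbf u\mathbf u^\top$, where
$$
\mathbf M=\theta(\mathbf T+\mathbf T^\top)+\theta^2\mathbf T\mathbf T^\top,\qquad\|\mathbf M\|\le1/2 .
$$
If $|\mathbb I|=\Delta$, then $\|\mathbf M\|_F^2\le\chi:=9\theta^2\Delta/R\asymp\Delta/\epsilon_*$.

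Let $P_0$ be the law for $\mathbb I=\emptyset$. For the likelihood ratios $\mathcal L,\mathcal L'$ of two members with respect to $P_0$, Gaussian integration gives
$$
\mathbb E_0\mathcal L\mathcal L'=\det\{\mathbf I-(\mathbf u^\top\mathbf u')^2\mathbf M\mathbf M'\}^{-1/2}. \tag{S.9}
$$
Expanding the logarithm of the determinant shows that, for $0\le y\le1$,
$$
\det(\mathbf I-y\mathbf M\mathbf M')^{-1/2}\le\exp\big\{y\big(\tfrac12|\operatorname{tr}\mathbf M\mathbf M'|+\|\mathbf M\mathbf M'\|_F^2\big)\big\}. \tag{S.10}
$$
When $\mathbf M'=\mathbf M$ and $|\mathbb I|=\Delta$, the right side is at most $e^{y\chi}$.

**Proof of Theorem 3(i).** It suffices to find a mixture of members with $Q=2$ whose likelihood ratio $\bar{\mathcal L}$ has $\mathbb E_0\bar{\mathcal L}^2\le2$. Its total variation distance from $P_0$ is then at most $1/2$, which gives the claim.

Fix a small $c'$ and a large $C'$. We have $\chi\le Cc_1\Lambda(s_*)$ and $s\log(eB)\ge1$. So, for small $c_1$, one of the three cases below holds. If the first fails, then $\chi>c'$. This forces $\Delta\ge R$, because $\theta\le Cc_1$. We may therefore assume $\Delta\ge R$ in the other two cases.

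*Unknown series: $\chi\le c's\log(eB)$.* This case follows the second-moment argument for sparse principal components (Berthet and Rigollet, 2013; Cai et al., 2015). Fix $\mathbb I=(\Delta,2\Delta]$ and $\omega=0$, and draw $\mathbf u$ uniformly.

For independent draws, $\mathbf u^\top\mathbf u'=S/s$. Here $S$ is a sum of $s$ independent variables, each equal to $1$ and to $-1$ with probability $1/(2B)$, and to zero otherwise. Their moment generating function satisfies
$$
1+(\cosh y-1)/B\le\exp\{2y^2/\log(eB)\}.
$$
For $|y|\le\log(eB)$ this holds because $(\cosh y-1)/y^2$ increases with $|y|$. For larger $|y|$, the left side is at most $e^{|y|}$. With $G$ an independent standard normal variable, we get
$$
\mathbb E_0\bar{\mathcal L}^2\le\mathbb Ee^{\chi S^2/s^2}=\mathbb Ee^{\sqrt{2\chi}\,GS/s}\le\Big\{1-\frac{8\chi}{s\log(eB)}\Big\}^{-1/2}\le2 .
$$

*Unknown time: $\chi\le c'\log(N/\Delta)$ and $N/\Delta\ge C'$.* Fix $\mathbf u$ and $\omega$. Draw $\mathbb I=((2j-1)\Delta,2j\Delta]$ uniformly over $1\le j\le m=\lfloor(N/\Delta-1)/2\rfloor$. Distinct choices have $\mathbf M\mathbf M'=\mathbf 0$, since $R\le\Delta$. Hence $\mathbb E_0\bar{\mathcal L}^2\le1+e^\chi/m\le2$.

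*Unknown frequency: $\chi\le c'\log R$ and $R\ge C'$.* Fix $\mathbf u$ and $\mathbb I=(\Delta,2\Delta]$. Draw $\omega$ uniformly from $m\ge c\sqrt R$ multiples of $2\pi/R$ in $[\pi/4,3\pi/4]$ that are at least $R^{-1/2}$ apart.

Let $\omega\ne\omega'$, $\mathbf S\in\{\mathbf T,\mathbf T^\top\}$ and $\mathbf S'\in\{\mathbf T',\mathbf T'^\top\}$. Each entry of $\mathbf S\mathbf S'$ is $R^{-2}$ times a sum, over an interval, of a product of cosines with frequencies $\omega$ and $\omega'$. Summing the geometric series bounds it by $CR^{-3/2}$. At most $2\Delta$ rows are nonzero, and each has at most $5R$ nonzero entries. Therefore
$$
|\operatorname{tr}\mathbf S\mathbf S'|\le C\Delta R^{-3/2},\qquad\|\mathbf S\mathbf S'\|_F\le C\sqrt\Delta/R .
$$

The product $\mathbf M\mathbf M'$ is a sum of nine terms $\theta^j\mathbf V\mathbf S\mathbf S'\mathbf V'$, with $j\ge2$, $\mathbf V\in\{\mathbf I,\mathbf T\}$ and $\mathbf V'\in\{\mathbf I,\mathbf T'^\top\}$. If $\mathbf V$ or $\mathbf V'$ is not the identity, then $|\operatorname{tr}\mathbf V\mathbf S\mathbf S'\mathbf V'|\le\sqrt{\Delta/R}\,\|\mathbf S\mathbf S'\|_F$. So the exponent in (S.10) is at most $C\chi R^{-1/2}$, and
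$$
\mathbb E_0\bar{\mathcal L}^2\le e^\chi/m+\exp(C\chi R^{-1/2})\le2 .\qquad∎
$$

**Proof of Theorem 3(ii).** Fix $\mathbf u$ and $\omega$, and let $\mathbb I$ be the union of the even-numbered segments. Let $P^{(0)}$ have breaks $n_q=2q\Delta$. For $1\le j\le Q$, let $P^{(j)}$ move the $j$th break to the right by
$$
r=\min\{\Delta,\ \lfloor R\log(Q+1)/(20\theta^2)\rfloor\}\ge1 .
$$
All these laws belong to $\mathcal P$. Write $\mathbf T_j$ for the matrix $\mathbf T$ of $P^{(j)}$. Each $\mathbf I+\theta\mathbf T_j$ is unit lower triangular, so
$$
\mathrm{KL}(P^{(j)}\|P^{(0)})=\tfrac12\|\theta(\mathbf I+\theta\mathbf T_0)^{-1}(\mathbf T_j-\mathbf T_0)\|_F^2\le\theta^2r/R\le\tfrac1{20}\log(Q+1).
$$

For $Q\ge2$, Fano's inequality shows that any rule for identifying $j\in\{0,\dots,Q\}$ errs, for some $j$, with probability at least $1-1/20-\log2/\log3>1/4$. For $Q=1$, Pinsker's inequality gives the same bound $1/4$. An estimator whose largest error is below $r/2$ identifies $j$. Since $r\asymp\min\{\Delta,\epsilon_*\log(Q+1)\}$, the claim follows. ∎

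**Proof of Theorem 4.** We adapt the low-degree calculation of Ding et al. (2019). Let $P_1$ be the mixture over $\mathbf u$ from the first case above.

The Ornstein–Uhlenbeck operator that multiplies the Hermite component of degree $j$ by $t^j$ maps the likelihood ratio for $\mathbf M$ to that for $t^2\mathbf M$. Write $\det(\mathbf I-y\mathbf M^2)^{-1/2}=\sum_ja_jy^j$, where $a_j\ge0$. Comparing powers of $t$ in (S.9) shows that the projection $\bar{\mathcal L}_{\le D}$ of $\bar{\mathcal L}$ onto polynomials of degree at most $D$ satisfies
$$
\mathbb E_0(\bar{\mathcal L}_{\le D}-1)^2=\sum_{1\le j\le D/2}a_j\,s^{-2j}\,\mathbb ES^{2j}. \tag{S.11}
$$

Let $\chi'=\max(\chi,D)$. Taking $y=j/\chi'$ in (S.10) gives $a_j\le(e\chi'/j)^j$. Since $s\le CB$, we have $\mathbb Ee^{|S|}\le\{1+(e-1)/B\}^s\le C$, and hence $\mathbb ES^{2j}\le C(2j/e)^{2j}$. Thus (S.11) is at most $C\sum_{j\ge1}(D\chi'/s^2)^j$.

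Because $\epsilon_*s^2\asymp R_*k^2/\lambda^2$, the hypotheses give $D\chi'\le Cc_2s^2$. So (S.11) is at most 1 for small $c_2$. A polynomial of degree at most $D$ in $\mathbf X$ is also one in $\mathbf W$, and Cauchy–Schwarz finishes the proof. ∎
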